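\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf A Short Convergence Proof of the Memory Gradient Method for M-Eigenvalues of Elastic Type Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du and Song proposed a memory gradient method with a rescaling step for computing M-eigenvalues of fourth order hierarchically symmetric tensors. We give a short, self-contained proof of their global convergence theorem. The Pythagorean theorem shows that each search direction lies within $45^\circ$ of the negative gradient. Wolfe's continuity argument then shows that the whole sequence of gradients tends to zero. No Lipschitz estimate and no Zoutendijk condition is needed. We assume the parameter condition used in the original proof, and show by an example that the weaker condition printed in the original algorithm does not suffice.

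\smallskip
\noindent{\bf Keywords:} M-eigenvalues; Memory gradient method; Angle condition; Wolfe line search; Global convergence

\noindent{\bf AMS Subject Classification (2010):} 90C30, 65K05, 15A18, 15A69.
\end{abstract}

\section{Introduction}

M-eigenvalues of fourth order tensors decide whether an elastic material is strongly elliptic \cite{HDH09,QDH09}, and the associated biquadratic optimization problem also occurs in the study of quantum entanglement \cite{DLM07}. We recall the two definitions involved.

\begin{definition}
A tensor $\A=(a_{ijkl})\in\R^{m\times n\times m\times n}$ is {\bf hierarchically symmetric}, or of {\bf elastic type}, if $a_{ijkl}=a_{kjil}=a_{ilkj}=a_{klij}$ for all indices. These tensors form the space $\mathbb{H}^{m\times n\times m\times n}$.
\end{definition}

\begin{definition}[\cite{HDH09,QDH09}]
A real number $\lambda$ is an {\bf M-eigenvalue} of $\A\in\mathbb{H}^{m\times n\times m\times n}$ if there are unit vectors $\x\in\R^m$ and $\y\in\R^n$ with $\A\y\x\y=\lambda\x$ and $\A\x\y\x=\lambda\y$. Here
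\[
(\A\y\x\y)_i=\sum_{j,k,l}a_{ijkl}y_jx_ky_l,\qquad
(\A\x\y\x)_l=\sum_{i,j,k}a_{ijkl}x_iy_jx_k .
\]
\end{definition}

Wang et al.\ \cite{WQZ09} computed the largest M-eigenvalue by a power type iteration, and Du et al.\ \cite{DLS26} recently obtained all real M-eigenpairs from a lifted eigenvalue problem. Another approach removes the spherical constraints, as Auchmuty \cite{AG91} did for matrices and Han \cite{HL13} did for symmetric tensors. Du and Song \cite{DS26} carried this approach over to M-eigenvalues. Their Memory Gradient Method (MGM) adds a rescaling step to the method of Narushima and Yabe \cite{NY06}, who had proved global convergence under the Wolfe conditions without rescaling. The main theorem of Du and Song \cite[Theorem 3.3]{DS26} says that MGM either stops at a stationary point or produces gradients whose norms have lower limit zero.

Their proof, the only one we know for MGM, establishes descent by a case analysis and bounds the iterates. It then computes Lipschitz constants for the tensor contractions and for the gradient, and derives Zoutendijk's condition \cite{ZO70}. Finally it bounds the angle between the search direction and the negative gradient by squaring the recurrence, dividing and completing a square, in the manner of Dai and Yuan \cite{DY99}.

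How much of this is needed? Our observation is that the condition on the parameters has a direct geometric consequence: \emph{the memory term is no longer than the component of the search direction along the negative gradient}. Descent and the angle bound of \cite{DS26} follow together, by the Pythagorean theorem. We finish with the classical uniform continuity argument of Wolfe \cite{W69} (see also \cite[Section 2.5]{F87}), written out in full and applied only near the rescaled iterates. The two Lipschitz lemmas and the Zoutendijk lemma drop out. Of the four lemmas in \cite{DS26} we keep only the boundedness of the iterates, which we reprove.

Section 2 describes the objective function. Section 3 states the method and proves its convergence. Section 4 gives an example that settles which parameter condition the theorem must be read with, and Section 5 concludes.

\section{The unconstrained problem for elastic type tensors}

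Vector norms are Euclidean. Fix $\A\in\mathbb{H}^{m\times n\times m\times n}$ and a shift $t\ge0$. For $\z=(\x,\y)\in\R^{m+n}$ put $q=\|\x\|^2\|\y\|^2$ and $\A\x\y\x\y=\sum a_{ijkl}x_iy_jx_ky_l$. The function minimized in \cite{DS26} is the polynomial
\begin{equation}\label{phi}
\Phi(\z)=\frac14q^2-\frac12\A\x\y\x\y-\frac t2q ,
\end{equation}
with $t=0$ for the unshifted problem. Its gradient is
\[
g(\z)=\bigl((q-t)\|\y\|^2\x-\A\y\x\y,\ \ (q-t)\|\x\|^2\y-\A\x\y\x\bigr).
\]
Thus every point with $\x=\zero$ or $\y=\zero$ is stationary, and any other stationary point gives the M-eigenvalue $q-t$ on normalizing $\x$ and $\y$.

We need two properties of $\Phi$. First,
\begin{equation}\label{inv}
\Phi(\xi\x,\xi^{-1}\y)=\Phi(\x,\y)\qquad(\xi>0).
\end{equation}
Second, with $C=t+(\sum a_{ijkl}^2)^{1/2}$, the Cauchy--Schwarz inequality gives $\A\x\y\x\y+tq\le Cq$, so that
\begin{equation}\label{low}
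4\Phi(\z)\ge(q-C)^2-C^2\ge-C^2 .
\end{equation}

\section{The memory gradient method and its convergence}

Write $\g_k=g(\z_k)$ and fix a memory length $N\ge1$. The search direction at $\z_k$ is
\begin{equation}\label{dir}
\dd_k=-\gamma_k\g_k+\w_k,\qquad
\w_k=\frac1N\sum_{i=1}^{\min\{k,N\}}\beta_{ki}\dd_{k-i},\qquad
\beta_{ki}=\|\g_k\|^2\varphi_{ki}^\dagger ,
\end{equation}
where $\varphi^\dagger=1/\varphi$ for $\varphi\ne0$ and $0^\dagger=0$. In particular $\w_0=\zero$. (Nothing below changes if $1/N$ is replaced by $1/k$ for $1\le k<N$.) The parameters $\gamma_k>0$ and $\varphi_{ki}$ are arbitrary subject to
\begin{equation}\label{par}
\g_k^\top\dd_{k-i}+\|\g_k\|\,\|\dd_{k-i}\|\le\gamma_k\varphi_{ki},
\qquad 1\le i\le\min\{k,N\}.
\end{equation}
This is condition (3.6) of \cite{DS26}, except that we do not require strict inequality for $i=1$. Du and Song use it in the proof of their theorem, name it as the hypothesis directly after that proof, and impose it in their experiments. The weaker condition printed in their algorithm is treated in Section 4.

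\begin{theorem}\label{thm:angle}
If $\g_k\ne\zero$ and \eqref{par} holds, then
\begin{equation}\label{angle}
-\g_k^\top\dd_k\ge\frac1{\sqrt2}\,\|\g_k\|\,\|\dd_k\|>0 .
\end{equation}
\end{theorem}

\begin{proof}
The left side of \eqref{par} is nonnegative, so $\beta_{ki}\ge0$. Multiply \eqref{par} by $\beta_{ki}/N$ and sum over $i$. The triangle inequality and $\beta_{ki}\varphi_{ki}\le\|\g_k\|^2$ give $\g_k^\top\w_k+\|\g_k\|\|\w_k\|\le\gamma_k\|\g_k\|^2$, that is,
\begin{equation}\label{key}
\|\w_k\|\le a,\qquad\text{where } a=-\g_k^\top\dd_k/\|\g_k\| .
\end{equation}
The component of $\dd_k$ along $-\g_k$ is $a$, and its component orthogonal to $\g_k$ is the same as that of $\w_k$. Hence
\[
\|\dd_k\|^2\le a^2+\|\w_k\|^2\le2a^2 .
\]
Finally, $\dd_k=\zero$ would give $\w_k=\zero$ by \eqref{key}, and then $\g_k=\zero$.
\end{proof}

\begin{remark}
Inequality \eqref{key} also gives $\gamma_k\|\g_k\|=a+\g_k^\top\w_k/\|\g_k\|\le2a$. This is the sufficient descent estimate $\g_k^\top\dd_k\le-\frac12\gamma_k\|\g_k\|^2$ of \cite[Theorem 3.2]{DS26}. We shall not need it.
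\end{remark}

Fix $0<\rho<\sigma<1$. The step $\s_k=\alpha_k\dd_k$, with $\alpha_k>0$, must satisfy the Wolfe conditions
\begin{align}
\Phi(\z_k+\s_k)-\Phi(\z_k)&\le\rho\,\g_k^\top\s_k,\label{w1}\\
g(\z_k+\s_k)^\top\s_k&\ge\sigma\,\g_k^\top\s_k.\label{w2}
\end{align}

\begin{center}
\begin{tabular}{@{}lp{0.82\textwidth}@{}}
\hline
\multicolumn{2}{c}{\bf Algorithm 1. MGM \cite{DS26}}\\
\hline
Step 0. & Take any $\z_0\in\R^{m+n}$ and a tolerance $\epsilon\ge0$. If $\|\g_0\|\le\epsilon$, return $\z_0$. Otherwise set $k=0$.\\
Step 1. & Choose $\gamma_k>0$ and $\varphi_{ki}$ satisfying \eqref{par}, and form $\dd_k$ by \eqref{dir}.\\
Step 2. & Choose $\alpha_k>0$ satisfying \eqref{w1} and \eqref{w2}. Put $\hat\z=(\hat\x,\hat\y)=\z_k+\s_k$. If $\|g(\hat\z)\|\le\epsilon$, return $\hat\z$.\\
Step 3. & Put $\z_{k+1}=(\xi\hat\x,\xi^{-1}\hat\y)$ with $\xi=\sqrt{\|\hat\y\|/\|\hat\x\|}$. Increase $k$ by one and go to Step 1.\\
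\hline
\end{tabular}
\end{center}

\begin{remark}
The algorithm is well defined. In Step 3 we have $g(\hat\z)\ne\zero$, so $\hat\x$ and $\hat\y$ are nonzero, and differentiating \eqref{inv} shows that $\g_{k+1}\ne\zero$. Thus Theorem \ref{thm:angle} applies at every iteration. Step 2 can be carried out because a continuously differentiable function that is bounded below admits a Wolfe step along every descent direction \cite[Lemma 3.1]{NW99}.
\end{remark}

\begin{lemma}\label{lem:bdd}
The values $\Phi(\z_k)$ decrease, and the iterates $\z_k$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{inv}, \eqref{w1} and \eqref{angle}, $\Phi(\z_{k+1})=\Phi(\z_k+\s_k)<\Phi(\z_k)$. Hence $\|\x_k\|^2\|\y_k\|^2$ is bounded, by \eqref{low}. For $k\ge1$ this product equals $\|\z_k\|^4/4$, because Step 3 makes $\|\x_k\|=\|\y_k\|$.
\end{proof}

We can now prove the theorem of Du and Song, with a limit in place of their lower limit.

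\begin{theorem}\label{thm:main}
Either MGM stops at a point where $\|g\|\le\epsilon$, which is a stationary point when $\epsilon=0$, or it generates an infinite sequence with
\[
\lim_{k\to\infty}\|g(\z_k)\|=0 .
\]
\end{theorem}

\begin{proof}
Suppose that MGM does not stop, and fix $\eta>0$. The iterates are bounded and $g$ is uniformly continuous on bounded sets. So there is $\delta\in(0,1)$ such that, for all $k$,
\begin{equation}\label{uc}
\|\s\|\le\delta\quad\Longrightarrow\quad\|g(\z_k+\s)-\g_k\|<(1-\sigma)\eta .
\end{equation}
Consider an index $k$ with $\|\g_k\|\ge\sqrt2\,\eta$. By \eqref{angle}, $-\g_k^\top\s_k\ge\eta\|\s_k\|>0$. Then \eqref{w2} gives
\[
\bigl(g(\z_k+\s_k)-\g_k\bigr)^\top\s_k\ge(1-\sigma)\eta\|\s_k\| ,
\]
so $\|\s_k\|>\delta$ by \eqref{uc} and the Cauchy--Schwarz inequality. Now \eqref{inv} and \eqref{w1} give
\[
\Phi(\z_k)-\Phi(\z_{k+1})\ge\rho\eta\|\s_k\|>\rho\eta\delta .
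\]
The values $\Phi(\z_k)$ decrease and are bounded below by \eqref{low}, so there are only finitely many such indices. Since $\eta$ was arbitrary, $\g_k\to\zero$.
\end{proof}

\begin{remark}
The curvature condition \eqref{w2} concerns the point $\z_k+\s_k$ \emph{before} rescaling, and Lemma \ref{lem:bdd} says nothing about the size of that point. In the proof of \cite[Lemma 3.4]{DS26} it is identified with $\z_{k+1}$, so the Lipschitz estimate is applied at a point not shown to lie in its domain. The proof above avoids this issue, because \eqref{uc} serves only to exclude short steps.
\end{remark}

\section{An example on the choice of parameters}

Step 3 of \cite[Algorithm 2]{DS26}, as printed, asks only that
\begin{equation}\label{weak}
\gamma_k\varphi_{ki}\ge\max\{\g_k^\top\dd_{k-i},0\},\qquad\text{with strict inequality for } i=1 .
\end{equation}
We show that the convergence theorem is false under this condition alone, so it has to be read with the hypothesis used in its proof. The example is independent of the proof in Section 3. It uses the values of $\rho$ and $\sigma$ from the experiments in \cite{DS26}.

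\begin{proposition}
Let $m=n=N=1$, $a_{1111}=1$, $t=0$, $\gamma_k=1$, $\rho=0.1$, $\sigma=0.5$ and $0\le\epsilon\le1$. If \eqref{par} is replaced by \eqref{weak}, then MGM has an infinite run with $\|\g_k\|>12$ for all $k$.
\end{proposition}

\begin{proof}
For $\z=(x,y)$ put $r=|xy|$. Then $\Phi=r^4/4-r^2/2$, which increases with $r$ for $r\ge1$, and
\begin{equation}\label{exg}
g(\z)=(r^3-r)\bigl(|y|\operatorname{sgn}x,\ |x|\operatorname{sgn}y\bigr).
\end{equation}
If $r>2$, then $\|g(\z)\|\ge(r^3-r)\sqrt{2r}>12$. Rescaling sends $\z$ to $\sqrt r\,(\operatorname{sgn}x,\operatorname{sgn}y)$ and preserves $r$. It therefore suffices to construct a run with $r_0>2$ such that, for every $k\ge1$,
\begin{equation}\label{ind}
r_k>2,\qquad \g_k^\top\dd_{k-1}>0,\qquad \dd_{k-1}\text{ is not parallel to }\g_k .
\end{equation}

Take $\z_0=(1,4)$, so that $\dd_0=-60\,(4,1)$, and take $\alpha_0=1/150$. Then $\hat\z=(-3/5,18/5)$ and $r_1=54/25>2$. Condition \eqref{w1} holds because $\Phi(\z_0)=56$, $\Phi(\hat\z)<4$ and $\rho\,\g_0^\top\s_0=-40.8$. Condition \eqref{w2} holds because $g(\hat\z)$ is a positive multiple of $(-6,1)$, so that $g(\hat\z)^\top\s_0>0$. Since $\g_1$ is a positive multiple of $(-1,1)$, \eqref{ind} holds for $k=1$.

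Assume \eqref{ind} for some $k\ge1$, and put $b=\g_k^\top\dd_{k-1}>0$. Condition \eqref{weak} permits every direction
\[
\dd(\varphi)=-\g_k+\frac{\|\g_k\|^2}{\varphi}\,\dd_{k-1},\qquad\varphi>b .
\]
The limiting vector $\dd(b)$ is orthogonal to $\g_k$, and it is nonzero by \eqref{ind}. Sign changes and the exchange of the two coordinates preserve $\Phi$ and commute with rescaling. So we may assume that $\z_k=\sqrt{r_k}\,(1,1)$ and that $\dd(b)$ is a positive multiple of $(-1,1)$.

Choose $\tau>1$ with $2<r_k(\tau^2-1)<r_k$, and then $\alpha>0$ with $\alpha\dd(b)=\tau\sqrt{r_k}\,(-1,1)$. Put $\s=\alpha\dd(\varphi)$ and $\hat\z=\z_k+\s$. For $\varphi=b$ we have $\hat\z=\sqrt{r_k}\,(1-\tau,1+\tau)$ and $\g_k^\top\s=0$. By \eqref{exg} and the choice of $\tau$,
\begin{gather*}
\hat x<0<\hat y,\qquad |\hat x\hat y|>2,\qquad (-1,1)\cdot\s>0,\\
\Phi(\hat\z)-\Phi(\z_k)<\rho\,\g_k^\top\s,\qquad
g(\hat\z)^\top\s>\sigma\,\g_k^\top\s .
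\end{gather*}
These inequalities are strict, so they still hold for some $\varphi>b$. Take this $\varphi$ as $\varphi_{k1}$, and take $\alpha_k=\alpha$. Then the Wolfe conditions hold, $r_{k+1}>2$, and $\g_{k+1}$ is a positive multiple of $(-1,1)$, whence $\g_{k+1}^\top\dd_k>0$. Finally, $\g_k^\top\g_{k+1}=0$ while $\g_k^\top\dd_k=\|\g_k\|^2(b/\varphi-1)<0$, so $\dd_k$ is not parallel to $\g_{k+1}$. This proves \eqref{ind} for $k+1$.
\end{proof}

\section{Conclusions}

Global convergence of MGM follows from the bound \eqref{key} on the memory term, the boundedness supplied by rescaling, and the continuity of the gradient. The proof covers every elastic type tensor, shift, starting point and memory length, and all positive scalings $\gamma_k$. It shows that the whole sequence of gradients tends to zero, so every accumulation point of the iterates is stationary. The parameter condition \eqref{par} cannot be weakened to \eqref{weak}.

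\end{document}
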